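\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{\bf Admissible Rerandomization and an Elementary Proof of its Complete Class Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rerandomization discards treatment assignments that fail a balance criterion. When there are several imbalance measures, the complete class theorem of Zhong and Rubin says that it is enough to consider criteria that place a threshold on a weighted sum of them. Their proof rests on separating hyperplanes and on a compactness theorem for vector measures. We give a short proof that needs neither. If a criterion is not of threshold form, a logistic regression of its decisions on the imbalance measures produces a criterion that is at least as good. Forcing the slopes to diverge turns the fit into a threshold criterion that dominates the original. The argument uses only calculus and dominated convergence. It holds on any probability space, with ties allowed, for any finite set of integrable imbalance measures.
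\end{abstract}

\noindent{\it Keywords: Randomized experiments; logistic regression; statistical decision theory}

\section{Introduction}
\label{sec:intro}

A randomized experiment balances covariates on average, but the assignment actually drawn may balance them poorly. \citet{morgan2012} study the remedy of fixing a balance criterion in advance and redrawing until it is met. There is often more than one thing to balance, as with tiers of covariates \citep{morgan2015} or of factorial effects \citep{li2020}. If the targets can be merged into one objective, then one can look for an optimal criterion \citep[e.g.,][]{schindl2024,han2026}.

\citeauthor{zhong2024} (ZR, 2024) ask instead which criteria can be ruled out before such an objective is chosen. Their main result (ZR, Theorem 2) is that thresholds on nonnegatively weighted sums of the imbalance measures form a complete class. To show that admissible criteria have this form, they separate the set of attainable moments from an orthant. For completeness they quote the compactness theorem of \citet{dvoretzky1951} and use two more separation arguments. This is the classical approach to the generalized Neyman--Pearson lemma (\citealp{dantzig1951}; \citealp[Section 3.6]{lehmann2005}). In the most economical version known to us, weak compactness of the set of all criteria gives an optimal one, a separating hyperplane gives the weights, and the Neyman--Pearson lemma gives the threshold.

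We replace these three steps with the minimization of one smooth function of $M+1$ real variables, where $M$ is the number of imbalance measures. Its first-order conditions are the inequalities that a dominating criterion must satisfy. The weights, the threshold and the rule for breaking ties are all read off from the minimizers.

The ingredients have precedents. Our basic inequality is that of \citet{neyman1933}, in the dual form found in \citet{cvitanic2001} and \citet{tabri2026}. That a logistic likelihood has a maximum when the responses are not separated is due to \citet{silvapulle1981} and \citet{albert1984}. \citet[Section 2.2]{borwein2006} prove a theorem of the alternative by minimizing a smooth function. Closest to our fitting step, \citet{chzhen2025} use a smoothed dual problem to build nearly optimal softmax classifiers that meet expectation constraints. Lemma \ref{lem:sub} comes from the theory of generalized affine functions (\citealp{geyer1990}; \citealp[Corollary 1]{eck2018}), and we prove it directly. What we add is the use of a diverging lower bound on the logistic weights, which turns these ideas into a proof of the exact complete class theorem.

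Section \ref{sec:review} recalls the decision problem and states the theorem. Section \ref{sec:proof} contains the whole proof. Section \ref{sec:rewm} recovers the result of ZR on weighted Mahalanobis distances. Section \ref{sec:example} follows the construction through a small design with ties, and Section \ref{sec:discussion} concludes.

\section{A Review of Admissible Balance Criteria}
\label{sec:review}

Let a randomization $\omega$ be drawn from an arbitrary probability space $\mathcal{W}$, and let $\bz=(\zeta_1,\ldots,\zeta_M)$ be a vector of real-valued, integrable imbalance measures on $\mathcal{W}$. A balance criterion is a measurable function $\varphi:\mathcal{W}\to[0,1]$, under which $\omega$ is accepted with probability $\varphi(\omega)$. Fix $p>0$, and let $\C$ be the set of criteria with $\E[\varphi]\geq p$. The mean imbalance of the accepted randomizations is
\[
\bR(\varphi)=\E[\bz\mid\varphi]=\frac{\E[\bz\varphi]}{\E[\varphi]}.
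\]
We say that $\psi$ dominates $\varphi$ if $\bR(\psi)\leq\bR(\varphi)$ in every coordinate and $\bR(\psi)\neq\bR(\varphi)$. A criterion in $\C$ is admissible if no member of $\C$ dominates it. A subclass of $\C$ is complete if each member of $\C$ outside it is dominated by one inside it.

The criteria of interest have the threshold form
\begin{equation}
\label{eq:threshold}
\varphi(\omega)=
\begin{cases}
1,&\bpi\cdot\bz(\omega)<a,\\
0,&\bpi\cdot\bz(\omega)>a,
\end{cases}
\end{equation}
with no restriction where $\bpi\cdot\bz(\omega)=a$. Let $\C^*$ be the set of $\varphi\in\C$ that satisfy \eqref{eq:threshold} almost surely for some $a\in\mathbb{R}$ and some nonnegative weights $\bpi=(\pi_1,\ldots,\pi_M)\neq\boldsymbol{0}$.

\begin{theorem}
\label{thm:main}
Let $0<p<1$.

\noindent$(i)$ If $\E[\varphi]=p$ and $\varphi$ satisfies \eqref{eq:threshold} with all weights positive, then $\varphi$ is admissible.

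\noindent$(ii)$ Every admissible criterion belongs to $\C^*$.

\noindent$(iii)$ $\C^*$ is complete. In fact, each $\varphi\in\C\setminus\C^*$ is dominated by some $\psi\in\C^*$ with $\E[\psi]=p$.
\end{theorem}

This is Theorem 2 of ZR with two small additions: the weights are not all zero, and the dominating criterion has acceptance probability exactly $p$. The first excludes the vacuous choice $(a,\bpi)=\boldsymbol{0}$. The statement of ZR also covers $p=1$, where it is immediate. The only criterion is then $\varphi=1$ almost surely, which is admissible and satisfies \eqref{eq:threshold} with $a=1$ and $\bpi=\boldsymbol{0}$.

\section{Completeness via Logistic Regression}
\label{sec:proof}

\subsection{Motivation}

Take a criterion $\varphi$ with $\E[\varphi]=p$, and regress its accept/reject decision on $\bz$, with log odds $a-\bpi\cdot\bz$. The fitted probabilities form a new criterion. By the score equations, it has the same acceptance probability and the same mean imbalance as $\varphi$. If we require each weight to be at least $j$, the equations for the weights become inequalities, and they favor the new criterion. As $j\to\infty$, the logistic curve becomes a step. The only obstacle to the existence of these fits is separation of the responses, and separation means that $\varphi$ already has the form \eqref{eq:threshold}.

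\subsection{Two Elementary Facts}

For $\bth=(a,\bpi)$ in the closed cone $K=\mathbb{R}\times[0,\infty)^M$, write $\ell_{\bth}=a-\bpi\cdot\bz$ and $\ell_{\bth}^{\pm}=\max(\pm\ell_{\bth},0)$. For $\varphi\in\C$, put $t=p/\E[\varphi]\in(0,1]$. Since $\E[t\varphi\ell_{\bth}]=p\{a-\bpi\cdot\bR(\varphi)\}$, we have
\begin{equation}
\label{eq:gap}
G_\varphi(\bth):=\E[\ell_{\bth}^+]-p\{a-\bpi\cdot\bR(\varphi)\}
=\E\left[(1-t\varphi)\ell_{\bth}^++t\varphi\,\ell_{\bth}^-\right]\geq0.
\end{equation}
The last expectation shows that $G_\varphi(\bth)=0$ implies \eqref{eq:threshold} almost surely, and that the converse holds when $\E[\varphi]=p$. So if $\psi$ has the form \eqref{eq:threshold} at $\bth$ and $\E[\psi]=p$, subtracting $G_\psi(\bth)=0$ gives our first fact:
\begin{equation}
\label{eq:compare}
p\,\bpi\cdot\{\bR(\varphi)-\bR(\psi)\}=G_\varphi(\bth)\geq0\qquad\text{for all }\varphi\in\C.
\end{equation}
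The second fact takes care of ties.

\begin{lemma}
\label{lem:sub}
Every sequence $f_1,f_2,\ldots$ of linear functions on a finite-dimensional Euclidean space has a subsequence that converges in $[-\infty,\infty]$ at every point.
\end{lemma}

\begin{proof}
Use induction on the dimension, the case of dimension zero being trivial. Write $f_j(\bx)=r_j\,\bu_j\cdot\bx$ with $r_j\geq0$ and $\|\bu_j\|=1$. Along a subsequence, $r_j\to r\in[0,\infty]$ and $\bu_j\to\bu$, so $f_j(\bx)\to r\,\bu\cdot\bx$ whenever $\bu\cdot\bx\neq0$. The remaining points form a subspace of lower dimension, on which a further subsequence converges by induction.
\end{proof}

\subsection{The Complete Class Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from \eqref{eq:compare}: when all weights are positive, a criterion dominating $\psi$ would make the left side negative. Part (ii) follows from (iii). To prove (iii), fix $\varphi\in\C\setminus\C^*$.

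\medskip
\noindent\emph{The fit.} We have $G_\varphi(\bth)>0$ for every nonzero $\bth\in K$. For $\bpi\neq\boldsymbol{0}$ this holds because $\varphi\notin\C^*$, and for $\bpi=\boldsymbol{0}$ because $a^+-pa>0$ when $a\neq0$. As $G_\varphi$ is continuous, it has a minimum $c>0$ over the unit vectors of $K$, and scaling gives $G_\varphi(\bth)\geq c\|\bth\|$ on $K$. Since $s^+\leq\log(1+e^s)\leq s^++\log2$, the function
\[
F(\bth)=\E\left[\log\left(1+e^{\ell_{\bth}}\right)\right]-p\{a-\bpi\cdot\bR(\varphi)\}
\]
is finite and also satisfies $F(\bth)\geq c\|\bth\|$ on $K$. It can be differentiated under the expectation, because the partial derivatives of the integrand are bounded by $1+\|\bz\|$. Hence, for each $j=1,2,\ldots$, it attains its minimum over $\mathbb{R}\times[j,\infty)^M$ at some $\bth_j$. Define the criterion
\[
\psi_j=\frac{1}{1+\exp(-\ell_{\bth_j})}.
\]
At $\bth_j$ we are free to move $a$ in either direction and to increase any $\pi_m$. Therefore
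\begin{equation}
\label{eq:score}
\frac{\partial F}{\partial a}=\E[\psi_j]-p=0,\qquad
\frac{\partial F}{\partial\pi_m}=pR_m(\varphi)-\E[\zeta_m\psi_j]\geq0\quad(1\leq m\leq M).
\end{equation}

\medskip
\noindent\emph{The limit.} Note that $\ell_{\bth_j}(\omega)=\bth_j\cdot(1,-\bz(\omega))$. By Lemma \ref{lem:sub}, a subsequence of $\psi_j$ converges at every $\omega$ to a criterion $\psi$. Dominated convergence in \eqref{eq:score} gives
\[
\E[\psi]=p,\qquad\bR(\psi)\leq\bR(\varphi).
\]
Along a further subsequence, $\bth_j/\|\bth_j\|$ tends to a unit vector $\bth=(a,\bpi)\in K$. Because $\|\bth_j\|\geq j$, we have $\ell_{\bth_j}\to\infty$ where $\ell_{\bth}>0$ and $\ell_{\bth_j}\to-\infty$ where $\ell_{\bth}<0$. Thus $\psi$ has the form \eqref{eq:threshold} at $\bth$, and \eqref{eq:compare} gives
\[
p\,\bpi\cdot\{\bR(\varphi)-\bR(\psi)\}=G_\varphi(\bth)>0.
\]
In particular $\bpi\neq\boldsymbol{0}$ and $\bR(\psi)\neq\bR(\varphi)$. So $\psi$ belongs to $\C^*$ and dominates $\varphi$.
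\end{proof}

\section{An Application to Weighted Mahalanobis Distances}
\label{sec:rewm}

ZR apply their theorem to orthogonalized tiers of covariate contrasts. In large samples the standardized tiers converge in distribution to independent vectors $\boldsymbol{\epsilon}^{(m)}\sim N(\boldsymbol{0},\boldsymbol{I}_{k_m})$, $1\leq m\leq M$. In this section we take that limit law as the probability space. The imbalance measures are the squared Mahalanobis distances $D_m=\|\boldsymbol{\epsilon}^{(m)}\|^2$, collected in a vector $\bD$.

Their symmetry argument explains this choice. Suppose that $\varphi$ is unchanged by orthogonal transformations of each tier. Changing the sign of one coordinate shows that, after acceptance, the coordinates are centered and uncorrelated. Permuting the coordinates of tier $m$ shows that they share the variance $\E[D_m\mid\varphi]/k_m$. The vector $\bR(\varphi)$ therefore determines the variance of every linear combination of the contrasts.

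Let $\C_M^*$ consist of the criteria almost surely equal to $I(\bpi\cdot\bD\leq a)$, where $\bpi\neq\boldsymbol{0}$ is nonnegative and $a$ is the $p$-th quantile of $\bpi\cdot\bD$. ZR call this rerandomization with weighted Mahalanobis distances (ReWM).

\begin{corollary}
\label{cor:rewm}
Let $0<p<1$ and $\bz=\bD$.

\noindent$(i)$ $\C_M^*$ is complete, and all of its members are admissible.

\noindent$(ii)$ If $M>1$, every intersection criterion $\prod_{m=1}^MI(D_m\leq a_m)\in\C$ with finite thresholds is inadmissible.
\end{corollary}

The proof is in the Supplementary Material. The indicators $I(\bpi\cdot\bD\leq a)$ are almost surely continuous and invariant within each tier. The corollary therefore remains true if, as in ZR, only criteria with these two properties are compared.

\section{A Worked Example}
\label{sec:example}

Let $\omega_1,\omega_2,\omega_3$ be equally likely, with imbalance vectors $(1,0)$, $(0,1)$ and $(1,1)$, and let $p=1/3$. The criterion with values $\varphi=(0.6,0.3,0.1)$ has $\bR(\varphi)=(0.7,0.4)$. It lies outside $\C^*$, since it randomizes at three points that are not on a line.

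Any criterion $\psi$ with $\E[\psi]=p$ has $\bR(\psi)=(1-\psi(\omega_2),1-\psi(\omega_1))$. So \eqref{eq:score} gives $\psi_j(\omega_1)\geq0.6>\psi_j(\omega_2)$, which means that the second fitted weight exceeds the first. Its lower bound is then inactive, so $\partial F/\partial\pi_2=0$ and $\psi_j(\omega_1)=0.6$. The log odds at $\omega_3$ are at least $j$ below those at $\omega_1$. Hence
\[
\psi_j\to\psi=(0.6,0.4,0),\qquad\bR(\psi)=(0.6,0.4).
\]
The limit dominates $\varphi$ and has the form \eqref{eq:threshold} with $\bpi=(1,1)$ and $a=1$. It accepts the tied randomizations $\omega_1$ and $\omega_2$ with different probabilities. This cannot be avoided at acceptance probability $p$, because domination requires $\psi(\omega_1)\geq0.6$. The pointwise limit in Lemma \ref{lem:sub} supplies such probabilities without a separate argument.

\section{Discussion and Conclusions}
\label{sec:discussion}

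The proof of Theorem \ref{thm:main} never considers the set of attainable mean imbalances, so it does not need that set to be closed or convex. It uses compactness only in finite dimensions. It also makes no distinction between a finite assignment space, where ties are common, and a continuous limit law. The number of imbalance measures must be finite, as in ZR, and we use this both for the existence of the fits and in Lemma \ref{lem:sub}.

The argument also tells a designer how to improve a criterion $\varphi\notin\C^*$. The function $F$ is smooth and convex, and it depends on $\varphi$ only through the $M$ numbers in $\bR(\varphi)$. Each fit $\psi_j$ has acceptance probability $p$ and is no worse than $\varphi$ on any imbalance measure. Every pointwise limit of a subsequence of the fits is a threshold criterion that dominates $\varphi$.

\newpage
\section*{Supplementary Material}
\setcounter{section}{0}
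\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of the Corollary}

\begin{proof}[Proof of Corollary \ref{cor:rewm}]
(i) For nonnegative $\bpi\neq\boldsymbol{0}$, the variable $\bpi\cdot\bD$ has a continuous distribution. So $\C_M^*$ is the set of members of $\C^*$ with acceptance probability $p$. Suppose that $\varphi\in\C$ has $G_\varphi(a,\bpi)=0$ for such a $\bpi$. Then \eqref{eq:gap} gives $t\varphi=I(\bpi\cdot\bD\leq a)$ almost surely. This indicator has mean $p>0$, so $t\varphi$ takes the value $1$, which forces $t=1$. Thus
\begin{equation}
\label{eq:unique}
G_\varphi(a,\bpi)=0\quad\Longrightarrow\quad\varphi=I(\bpi\cdot\bD\leq a)\ \text{almost surely, and }\varphi\in\C_M^*.
\end{equation}

If $\varphi\in\C\setminus\C_M^*$, it follows that $G_\varphi(\bth)>0$ for all $\bth\in K$ with $\bpi\neq\boldsymbol{0}$. This is the only consequence of $\varphi\notin\C^*$ used in proving Theorem \ref{thm:main}(iii). That proof therefore gives a dominating $\psi\in\C^*$ with $\E[\psi]=p$, and $\C_M^*$ is complete.

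Now let $\psi\in\C_M^*$ have parameters $(a,\bpi)$, and let $\varphi\in\C$ satisfy $\bR(\varphi)\leq\bR(\psi)$. By \eqref{eq:compare}, $G_\varphi(a,\bpi)=0$, so $\varphi=\psi$ almost surely by \eqref{eq:unique}. Hence $\psi$ is admissible, even if some of its weights vanish.

(ii) Each $a_m$ is positive because the acceptance probability is positive. By (i), it suffices to show that the intersection criterion is not in $\C_M^*$. Suppose that it equals $I(\bpi\cdot\bD\leq a)$ almost surely, with $\bpi\neq\boldsymbol{0}$ nonnegative and $a>0$. Since $\bD$ has a positive density on $(0,\infty)^M$, the open subsets of this orthant given by
\[
\{\bd:\ d_m<a_m\text{ for all }m,\ \bpi\cdot\bd>a\}
\quad\text{and}\quad
\{\bd:\ d_m>a_m,\ \bpi\cdot\bd<a\},\quad1\leq m\leq M,
\]
are all empty. Emptiness of the first gives $\sum_m\pi_ma_m\leq a$. Emptiness of the others gives $\pi_ma_m\geq a$ for every $m$. So $Ma\leq a$, which is impossible for $M>1$.
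\end{proof}

\end{document}
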